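# Computing the SelMix Distribution to Arbitrary Accuracy Costs a Matrix Multiplication, Even in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SelMix fine-tunes a $K$-class classifier by sampling pairs of classes from a distribution that is recomputed in every training cycle. Its authors bound the cost of this computation by $O(K^3)$. We determine how far the bound can be lowered for real-number programs with arithmetic, exp, log and comparisons. For every feature dimension $1\le d\le K$ and every nonzero metric gradient, the optimal exponent for exact or arbitrarily accurate computation is the matrix multiplication exponent $\omega$. When linear operations are free, the cost of arbitrarily accurate computation equals the border rank of $K\times K$ matrix multiplication up to absolute constants. The lower bound uses no hardness hypothesis. It holds for a single probability and one-dimensional features, where there are only $2K$ inputs and one output. The same method gives a tight bound for Strassen attention with head dimension one. High accuracy is essential to these results: with one-dimensional features and bounded inputs, moderate accuracy takes nearly quadratic time.

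## 1. Introduction

Classifiers trained on long-tailed data are often judged by non-decomposable metrics, such as worst-case recall. SelMix (Ramasubramanian et al., 2023; 2024) optimizes such metrics by choosing which classes to mix. It estimates the gain from each of the $K^2$ ordered pairs of classes and samples from a softmax of the gains. Each gain needs the model's $K$ predicted probabilities at a mixed centroid. Proposition C.1 of Ramasubramanian et al. (2023) accordingly bounds the cost by $O(K^3)$, treating the feature dimension as a constant. We ask for the best possible exponent in that proposition.

The closest lower bounds concern transformers. Saha et al. (2026) reach the exponent $\omega$ for circuits with exp and log gates, and Lin & Myrisiotis (2026) extend their bound to machines that branch. Both treat exact computation with embedding dimension comparable to the sequence length, so that arbitrary matrices fit into the input. Their bounds rest on the differentiation and simulation arguments of Baur & Strassen (1983) and Strassen (1973). For Strassen attention (Kozachinskiy et al., 2025), Chakrabarti et al. (2026) obtain the exponent $\omega$ under a hardness hypothesis. Older work bounds the number of roots or exponentials in a program by analytic continuation or Galois theory (Shamos & Yuval, 1976; Grigoriev et al., 1995).

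These approaches do not settle SelMix in constant dimension. The input has $O(K)$ variable coordinates and cannot hold a $K\times K$ matrix. Counting exponentials cannot give more than a quadratic bound, since $O(K^2)$ of them suffice.

We show that **one SelMix probability, computed to arbitrary accuracy, costs as much as a $K\times K$ matrix product, even with scalar features**. The idea is to differentiate a program with respect to the numbers $e^{z_kw_l}$ while holding the centroids $z_k$ and weights $w_l$ fixed. Differential algebra due to Ax (1971) makes this possible. We then extend these derivations to transseries, where they preserve infinitesimal errors. The result is a general lower bound by border rank (Theorem 3.3), which tolerates approximation, branching and unbounded real constants.

## 2. Problem Setup

Let $z_1,\dots,z_K\in\mathbb R^d$ be the class centroids and $w_1,\dots,w_K\in\mathbb R^d$ the weights of the linear head. Fix a mixing weight $\beta\in(0,1)$, a learning rate $\eta>0$ and an inverse temperature $s>0$.

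The metric $\psi$ enters through $D=\partial\psi/\partial\tilde C\in\mathbb R^{K\times K}$, where $\tilde C$ parametrizes the confusion matrix by a row-wise softmax. Each row of $D$ therefore sums to zero. We assume only this property and $D\ne0$. (If $D=0$, the distribution is uniform.) Put
$$\zeta_{ij}=\beta z_i+(1-\beta)z_j,\qquad p_{ij}=\operatorname{softmax}\big((w_l\cdot\zeta_{ij})_l\big),\qquad v_l=\sum_kD_{kl}z_k .$$
The cross-entropy step for the $(i,j)$ mixup is $\eta\,\zeta_{ij}(e_i-p_{ij})^\top$. Substituting it into the gain formula of Ramasubramanian et al. (2023, Theorem 3.1) gives
$$G_{ij}=\eta\,\zeta_{ij}\cdot\Big(v_i-\sum_lp_{ij,l}\,v_l\Big),\qquad \mathcal P(i,j)=\frac{e^{sG_{ij}}}{\sum_{k,m}e^{sG_{km}}}.\tag{1}$$
The input is $x=(z,w)$. In the lower bound, a program may depend arbitrarily on $K,\beta,\eta,s$ and $D$.

**Programs.** A program is a finite rooted tree. Each internal node forms affine functions $L,L'$ of the inputs and of the values stored earlier on its path, with arbitrary real coefficients. It then either stores one of $LL'$, $L/L'$, $\exp L$, $\log L$, or branches on the sign of $L$. Leaves output affine functions of the inputs and stored values. An undefined operation counts as a failure.

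The *cost* is the depth of the tree, so additions and multiplications by constants are free. For a function $F$ we use two measures:

- $\kappa(F)$ is the least $S$ such that, for every $\varepsilon>0$, some program of cost at most $S$ has error at most $\varepsilon$ on all of $[-1,1]^N$.
- $\kappa_\gamma(F;U)$ is defined in the same way, but accuracy is required only on a fraction $\gamma\in(0,1]$ of the volume of a box $U\subset\mathbb R^N$.

Boxes are compact and have nonempty interior. A lower bound on either measure also applies to exact computation.

**Border rank.** The border rank $\underline R(T)$ of a real 3-tensor is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. It is subadditive and does not increase under linear maps of the three modes. Write $\langle a,b,c\rangle$ for the tensor of the product of an $a\times b$ and a $b\times c$ matrix, and put $\underline R(K)=\underline R(\langle K,K,K\rangle)$. We use the standard facts
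$$\underline R(\langle a,b,c\rangle)\ge ab,\qquad K^\omega\le\underline R(K)\le K^{\omega+o(1)}$$
(Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20).

## 3. The Cost of the Selective Mixup Distribution

Our main result concerns the smallest version of the problem.

**Theorem 3.1.** *Let $d=1$ and $K\ge72$, and let $\beta,\eta,s,D$ be as in Section 2. For every pair $(i_0,j_0)$, every box $U\subset\mathbb R^{2K}$ and every $\gamma\in(0,1]$,*
$$\kappa_\gamma\big(\mathcal P(i_0,j_0);U\big)\ \ge\ 10^{-5}\,\underline R(K)\ \ge\ 10^{-5}K^\omega .$$

The proof is in Appendix C.2. The theorem says that there is an $\varepsilon>0$, depending on all the listed data, that no cheaper program attains on a fraction $\gamma$ of the box. By averaging, the same holds for randomized programs of that worst-case cost with success probability $\gamma$.

A matching algorithm follows from the fact that the exponential of a mixed logit factors into a term for each class (Appendix B).

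**Theorem 3.2.** *Let $K\ge72$ and $1\le d\le K$, and let $\beta,\eta,s,D$ be as in Section 2. For every pair $(i_0,j_0)$,*
$$10^{-5}\,\underline R(K)\le\kappa\big(\mathcal P(i_0,j_0)\big)\le\kappa(\mathcal P)\le13\,\underline R(K).$$
*Moreover, $\mathcal P$ can be computed exactly from $z,w,D$ with $K^{\omega+o(1)}$ operations, linear operations included.*

Thus the exponent $3$ can be replaced by any number above $\omega$ and by no number below it. It is known that $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026).

We now describe the method. A cheap program has a third-derivative tensor of low rank. Ordinary derivatives in $2K$ inputs always give rank at most $4K^2$, so we need more directions in which to differentiate.

A *derivation* of a field is an additive map $\delta$ with $\delta(ab)=a\,\delta b+b\,\delta a$. A derivation $\partial$ of $\mathbb R$ is *exponential* if $\partial e^y=e^y\partial y$ for all $y$. Call $(x,\mathbb F)$ a *frame* if $x\in\mathbb R^N$ and $\mathbb F$ is the common kernel of exponential derivations $\partial_1,\dots,\partial_N$ with $\partial_ix_j=\mathbb 1[i=j]$. Then $\mathbb F$ is a field. The coordinates of $x$ are algebraically independent over $\mathbb F$, as one sees by differentiating a relation of least degree.

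Given a frame, call a derivation $\delta$ of $\mathbb R$ *twisted* if it vanishes on $\mathbb F$ and on every $x_i$, and
$$\delta e^y=e^y\big(\delta y+c_\delta(y)\big)\quad\text{with }c_\delta(y)\in\mathbb F\text{ for all }y\in\mathbb R.\tag{2}$$
Such a derivation can move $e^{z_kw_l}$ although it fixes $z_k$ and $w_l$.

**Theorem 3.3.** *The following statements hold.*

1. *For every frame and every $\mathbb F$-linear map $c:\mathbb R\to\mathbb F$ with $c(1)=0$, there is a twisted derivation with $c_\delta=c$.*
2. *Let $F:U\to\mathbb R$ be given on a box by a formula in arithmetic operations, exp, log and real constants. Suppose that $\kappa_\gamma(F;U)\le S$, and let $\Sigma\subset\mathbb R$ be countable. Then there is a frame $(x,\mathbb F)$, with $x\in U$ and $\Sigma\subset\mathbb F$, such that any three finite families of twisted derivations satisfy*
$$\underline R\Big(\big(\delta''_{k}\,\delta'_{j}\,\delta_{i}\,F(x)\big)_{i,j,k}\Big)\le9S .$$

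The proof is in Appendix C.1. For SelMix, two families move the exponentials attached to the first and second class of a mixup. The remaining family isolates individual pairs inside the normalizer of $\mathcal P$. The resulting tensor contains a matrix product, up to a correction of small rank.

## 4. Analysis of the Bound

### 4.1. Scope

Fixing $D$ is consistent with computing it from data. If no validation sample has tied top scores, the confusion matrix is locally constant. Translating the features of each class and perturbing the head then moves $(z,w)$ through a box on which $D$ is fixed. Theorem 3.1 therefore also applies to the worst-case cost of programs that read the validation features, near any such one-dimensional instance with $D\neq0$. For mean recall, $D\ne0$ as soon as one class has recall strictly between $0$ and $1$.

### 4.2. Comparison with Moderate Accuracy

The high accuracy in Theorem 3.1 matters. Polynomial approximation, as used for attention by Alman & Song (2023), gives the following bound (Appendix B). Write $\|D\|_1=\sum_{k,l}|D_{kl}|$.

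**Proposition 4.1.** *For $d=1$ and inputs in $[-1,1]^{2K}$, all entries of $\mathcal P$ can be computed within $\varepsilon$ using $O\big(K^2\log(2+s\eta\|D\|_1/\varepsilon)\big)$ operations.*

Hence, if $\omega>2$ and $s\eta\|D\|_1$ is polynomially bounded, the threshold $\varepsilon$ in Theorem 3.1 on this cube is at most $\exp(-K^{\Omega(1)})$.

### 4.3. Extension to Strassen Attention

With head dimension one, Strassen attention maps $a,a',a'',b,b'\in\mathbb R^n$ to
$$o_i=\frac{\sum_{j,k}E_{ijk}\,b_jb'_k}{\sum_{j,k}E_{ijk}},\qquad E_{ijk}=e^{a_ia'_j}\,e^{a'_ja''_k}\,e^{a''_ka_i}.$$
Two matrix products and $O(n^2)$ further operations compute it (Kozachinskiy et al., 2025). In our model this is optimal, with no hardness hypothesis.

**Corollary 4.2.** *We have $\underline R(n)/9-5n\le\kappa(o)\le O(\underline R(n))$.*

*Proof.* For the upper bound, approximate both products by bilinear maps of rank at most $\underline R(n)$.

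For the lower bound, set $b=b'=e_n$. Then $F=\sum_{i,j,k}E_{ijk}$ equals $\sum_iE_{inn}/o_i$. The $o_i$ are bounded away from zero on the cube, so $\kappa(F)\le\kappa(o)+5n$.

Take the frame given by Theorem 3.3(2). The number $1$ and the $3n^2$ products $a_ia'_j$, $a'_ja''_k$, $a''_ka_i$ are linearly independent over $\mathbb F$. By Theorem 3.3(1), each product $y$ has a twisted derivation that sends $e^y$ to $e^y$ and kills the exponentials of the other products. Group these derivations by the three types of product.

The third derivative of $F(x)$ at position $((i,j),(j',k),(k',i'))$ is $E_{ijk}$ if $(i',j',k')=(i,j,k)$, and zero otherwise. After rescaling coordinates, this tensor is $\langle n,n,n\rangle$. Hence $\underline R(n)\le9\kappa(F)$. □

## 5. Conclusion and Discussion

For $d\le K$ and a nonzero metric gradient, the exponent of exact or arbitrarily accurate evaluation of the SelMix distribution is $\omega$. Reducing the feature dimension does not lower it, and neither does asking for a single probability.

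The result has three limitations. It gives no explicit value for the accuracy threshold, and it is not a bound on floating-point or bit complexity. It exceeds a quadratic bound only to the extent that matrix multiplication does, which is unknown. Finally, it concerns evaluating probabilities, as Proposition C.1 of the source does. A sampler that avoids the normalizer, for example by rejection, is not covered.

# Appendix

## A. Notation

| Symbol | Meaning |
|---|---|
| $\odot$ | entrywise product |
| $\mathbb R_{\exp}$ | the ordered real field with exponentiation |
| $(x,\mathbb F)$ | a frame |
| $c_\delta$ | the twist of $\delta$, defined by (2) |
| $\mathbb T$, $\mathbb E$ | the field of transseries and its subfield from Fact C.4 |
| infinitesimal | smaller in absolute value than every positive real |

## B. Computational Complexity: Upper Bounds

*Proof of Theorem 3.2.* Setting all but the first coordinate of every $z_k$ and $w_l$ to zero gives the problem with $d=1$. The lower bound thus follows from Theorem 3.1.

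For the upper bound, three matrix products give the vectors $v_l$ and the numbers $z_k\cdot w_l$ and $Q_{kl}=z_k\cdot v_l$. Put
$$A_{il}=e^{\beta z_i\cdot w_l},\qquad B_{jl}=e^{(1-\beta)z_j\cdot w_l}.$$
Then $p_{ij,l}=A_{il}B_{jl}/(AB^\top)_{ij}$, and so
$$G_{ij}=\eta\left(\beta Q_{ii}+(1-\beta)Q_{ji}-\frac{\big(\beta(A\odot Q)B^\top+(1-\beta)A(B\odot Q)^\top\big)_{ij}}{(AB^\top)_{ij}}\right).$$
Including the final softmax, we use six products of size at most $K\times K$, another $7K^2$ nonlinear operations, and $O(K^2)$ linear ones. This proves the exact bound.

Now replace each product by a nearby bilinear map of rank at most $\underline R(K)$. The cube is compact and all denominators are positive on it, so the error tends to zero uniformly as these maps approach the true products. The cost is at most $6\underline R(K)+7K^2\le13\underline R(K)$. □

*Proof of Proposition 4.1.* Compute the $v_l$ in $O(K^2)$ operations. Replace each $e^{w_l\zeta}$ by its Taylor polynomial of degree $q\ge3$. Since $|w_l\zeta|\le1$, the relative error is at most $\rho=e^2/(q+1)!\le1/2$.

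The sums $\sum_le^{w_l\zeta}$ and $\sum_lv_le^{w_l\zeta}$ become polynomials in $\zeta$. Their coefficients take $O(Kq)$ operations, and their values at all $\zeta_{ij}$ take $O(K^2q)$.

Each $p_{ij,l}$ changes by a factor in $[1-4\rho,1+4\rho]$. Hence each $sG_{ij}$, and with it each entry of $\mathcal P$, changes by at most $4\rho s\eta\|D\|_1$. It suffices to take $q=O(\log(2+s\eta\|D\|_1/\varepsilon))$. □

## C. Proofs for the Lower Bounds

### C.1. Proof of Theorem 3.3

We use four published results.

**Fact C.1** (Kirby, 2010, Theorem 1.1 and Remark 3.4). *For $\Sigma\subset\mathbb R$, let $\operatorname{cl}(\Sigma)$ be the set of reals killed by every exponential derivation that kills $\Sigma$. Then $\operatorname{cl}$ is a closure operator with the exchange property, and the closure of a countable set is countable.*

Consequently, for every box $U$ and countable $\Sigma$, there is a frame with $x\in U$ and $\Sigma\subset\mathbb F$. To see this, choose successively $x_i\notin\operatorname{cl}(\Sigma\cup\{x_1,\dots,x_{i-1}\})$. By exchange, $x_i\notin\operatorname{cl}(\Sigma\cup\{x_j:j\ne i\})$. Rescaling a derivation that witnesses this gives $\partial_i$.

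For a subfield $\mathbb F\subset\mathbb R$, let $\Omega$ be the real vector space of Kähler differentials of $\mathbb R$ over $\mathbb F$. The derivations of $\mathbb R$ that kill $\mathbb F$ are exactly the maps $\ell\circ\mathrm d$ with $\ell:\Omega\to\mathbb R$ linear. Each such derivation $\partial$ induces an additive map $\mathcal L_\partial$ on $\Omega$ with $\mathcal L_\partial(f\,\mathrm dg)=\partial f\,\mathrm dg+f\,\mathrm d(\partial g)$.

**Fact C.2** (Rosenlicht, 1976, Proposition 4). *Let $\mu_1,\dots,\mu_m\in\mathbb F$ be linearly independent over $\mathbb Q$. If $\sum_k\mu_k\,\mathrm du_k/u_k+\mathrm dv=0$ in $\Omega$, then every $u_k$ is algebraic over $\mathbb F$.*

**Fact C.3** (Wilkie, 1996). *$\mathbb R_{\exp}$ is o-minimal. In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.*

To state the last fact, define ordered fields as follows. Let $\mathbb E_{-1}=\mathbb R$, and let $\mathbb E_0=\mathbb R((t^{-1}))$ be the Laurent series with $t$ larger than every real. Let $\mathcal A_n\subset\mathbb E_n$ be the additive group of series all of whose monomials exceed $1$. Then $\mathbb E_{n+1}$ consists of the series
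$$\sum_{a\in\mathcal A_n}f_a\,e^a,\qquad f_a\in\mathbb E_n,$$
with reverse well-ordered support. Its monomials are the $e^a$, and a series has the sign of its leading coefficient.

For $n\ge0$, each $f\in\mathbb E_n$ is uniquely $a+f_0+h$, where $a\in\mathcal A_n$, $f_0\in\mathbb E_{n-1}$, and all monomials of $h$ are below $1$. On $\mathbb E=\bigcup_n\mathbb E_n$ put
$$\exp f=e^a\cdot\exp(f_0)\cdot\sum_{k\ge0}h^k/k!.\tag{3}$$

**Fact C.4** (van den Dries et al., 1997; 2001). *$\mathbb E$ is an exponential subfield of an elementary extension $\mathbb T$ of $\mathbb R_{\exp}$. The substitution $t\mapsto e^t$ is an automorphism $\sigma$ of the ordered exponential field $\mathbb T$ that fixes $\mathbb R$. Every $f\in\mathbb T$ has $\sigma^jf\in\mathbb E$ for all large $j$.*

"Elementary" means that the two fields satisfy the same first-order sentences with real parameters. The cited construction starts from real powers of $t$. One more application of $\sigma$ turns $t^r$ into $e^{rt}$ and gives the form above.

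*Proof of Theorem 3.3(1).* The independence argument here is that of Ax (1971); see also Kirby (2010, Section 6).

Put $\tau(y)=\mathrm d(e^y)/e^y-\mathrm dy\in\Omega$. This map is $\mathbb Q$-linear, and it vanishes on $\mathbb F$ because $\mathbb F$ is closed under exp. Let $(y_j)$ be a $\mathbb Q$-basis of $\mathbb R$ modulo $\mathbb F$. We claim that the $\tau(y_j)$ and the $\mathrm dx_i$ are linearly independent over $\mathbb R$.

The functional belonging to $\partial_i$ kills every $\tau(y)$ and sends $\mathrm dx_j$ to $\mathbb 1[i=j]$. So no $\mathrm dx_i$ occurs in a relation. Suppose that $\sum_j\lambda_j\tau(y_j)=0$ is a shortest nontrivial relation, with one coefficient equal to $1$. We have
$$\mathcal L_{\partial_i}\tau(y)=\mathrm d\big(\partial_i(e^y)/e^y-\partial_iy\big)=0,$$
so $\sum_j(\partial_i\lambda_j)\tau(y_j)=0$. This relation is shorter and hence trivial. Thus every $\lambda_j$ lies in $\mathbb F$.

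Write $\lambda_j=\sum_kn_{jk}\mu_k$, with integers $n_{jk}$ and $\mathbb Q$-independent $\mu_k\in\mathbb F$. Put $y'_k=\sum_jn_{jk}y_j$. Then $\sum_k\mu_k\tau(y'_k)=0$, so each $e^{y'_k}$ is algebraic over $\mathbb F$ by Fact C.2. Every $\partial_i$ therefore kills $e^{y'_k}$, and hence kills $y'_k$. So $y'_k\in\mathbb F$, which forces all $n_{jk}=0$. This contradiction proves the claim.

Choose a linear $\ell:\Omega\to\mathbb R$ with $\ell(\mathrm dx_i)=0$ and $\ell(\tau(y_j))=c(y_j)$. The maps $\ell\circ\tau$ and $c$ are $\mathbb Q$-linear, vanish on $\mathbb F$ and agree on the $y_j$, so they are equal. Take $\delta=\ell\circ\mathrm d$. □

The second part needs two lemmas. The first shows that twisted derivations tolerate infinitesimal errors.

**Lemma C.5.** *Every derivation $\delta$ of $\mathbb R$ has an extension to $\mathbb E$ such that the following hold.*

1. *$\delta$ maps infinitesimals to infinitesimals.*
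2. *For each $f\in\mathbb E$ there is $y\in\mathbb R$ with $\delta(e^f)/e^f-\delta f=\delta(e^y)/e^y-\delta y$.*
3. *For each $f\in\mathbb E$ there is a countable set $\Sigma(f)\subset\mathbb R$, independent of $\delta$, such that $\delta f=0$ whenever $\delta$ kills $\Sigma(f)$.*

*Proof.* Extend $\delta$ to $\mathbb E_0$ coefficientwise, and from $\mathbb E_n$ to $\mathbb E_{n+1}$ by
$$\delta\sum_af_ae^a=\sum_a(\delta f_a+f_a\,\delta a)\,e^a .$$
This is well defined because $\delta a\in\mathbb E_n$ and the support does not grow. It is a derivation because $\delta a$ is additive in $a$ and each coefficient of a product is a finite sum.

Write $f=a+f_0+h$ as in (3). Then $f$ is infinitesimal exactly when $a=0$ and $f_0$ is infinitesimal. All monomials of $\delta h$ are below $1$. Statement 1 follows by induction on $n$.

We have $\delta e^a=e^a\delta a$ by definition. Each monomial occurs in only finitely many $h^k$, so termwise differentiation gives $\delta e^h=e^h\delta h$. By (3), the quantity $\delta(e^f)/e^f-\delta f$ is therefore unchanged when $f$ is replaced by $f_0$. Iterating proves statement 2.

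For statement 3 we recall the known argument that supports are countable. Call an ordered set *short* if it has no strictly monotone sequence indexed by the first uncountable ordinal. In a short set, every monotone sequence of that length is eventually constant. The sets $\mathbb Z$ and $\mathbb R$ are short, so it suffices to show that a series field with short exponents and short coefficients is short.

Suppose that $(f_\xi)$ is a strictly increasing sequence of that length in such a field. For fixed $\xi$, the leading exponent of $f_{\xi'}-f_\xi$ is nondecreasing in $\xi'>\xi$, so it eventually equals some $a_\xi$. The $a_\xi$ are nonincreasing, so they eventually equal some $a$. From that point on, the $f_\xi$ agree at all exponents above $a$. Their coefficients at $a$ are then nondecreasing but not eventually constant, a contradiction. Decreasing sequences are handled by negation.

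Hence every $\mathbb E_n$ is short and all supports are countable. Let $\Sigma(f)$ be the set of coefficients of $f$ when $f\in\mathbb E_0$. At higher levels, take the union of $\Sigma(f_a)\cup\Sigma(a)$ over the support. □

The next lemma adapts the adjoint calculation of Baur & Strassen (1983). The derivations in it need not commute.

**Lemma C.6.** *Let $y,Y$ be vectors of length $m$ over a field, with all $Y_k\ne0$. Suppose that*
$$My+M'Y=b,\qquad f=\alpha\cdot y+\alpha'\cdot Y+b_0,$$
*and that $J=M+M'\operatorname{diag}(Y)$ is invertible. Let $\mathcal D$ be a set of derivations that kill the entries of $M,M',b,\alpha,\alpha',b_0$. Suppose that, for each $\delta\in\mathcal D$, every member of $\mathcal D$ kills all the elements $\delta Y_k/Y_k-\delta y_k$. Then, for any three finite families in $\mathcal D$, the tensor $(\delta''\delta'\delta f)$ has rank at most $3m$.*

*Proof.* For $\delta\in\mathcal D$ put $X=(\delta Y_k/Y_k)_k$ and $c=X-\delta y$. Define $X'$ and $X''$ in the same way from $\delta'$ and $\delta''$. Differentiating the linear system gives
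$$JX=Mc.\tag{4}$$
Define $\lambda$ by $J^\top\lambda=\alpha+\alpha'\odot Y$, and put
$$\mu=M^\top\lambda-\alpha=Y\odot(\alpha'-M'^\top\lambda).$$
Differentiating the definition of $\lambda$, and then (4), gives
$$J^\top\delta'\lambda=\mu\odot X',\qquad J\,\delta''X=-M'(Y\odot X\odot X'').\tag{5}$$
By (4), $\delta f=\lambda^\top JX-\alpha\cdot c=\mu\cdot c$. Therefore
$$\delta'\delta f=(\delta'\lambda)^\top Mc=(\delta'\lambda)^\top JX=\sum_k\mu_kX_kX'_k .$$
Now apply $\delta''$. By (5),
$$(\mu\odot X')\cdot\delta''X=(\delta'\lambda)^\top J\,\delta''X=-(M'^\top\delta'\lambda)\cdot(Y\odot X\odot X''),$$
and the same holds with $\delta$ and $\delta'$ exchanged. Thus
$$\delta''\delta'\delta f=\sum_{k=1}^m\Big[X_kX'_k\,\delta''\mu_k-Y_kX_k(M'^\top\delta'\lambda)_kX''_k-Y_k(M'^\top\delta\lambda)_kX'_kX''_k\Big].$$
Each of these $3m$ terms is a product of a function of $\delta$, a function of $\delta'$ and a function of $\delta''$. □

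*Proof of Theorem 3.3(2).*

**A common cube.** Programs of cost at most $S$ have finitely many shapes, each with a finite vector $\theta$ of real coefficients. One shape therefore attains accuracies $\varepsilon_k\to0$ on a fraction $\gamma$ of $U$, with coefficients $\theta_k$. For this shape, let $W_0(\theta,\varepsilon)\subset U$ be the set of inputs on which the program succeeds with error at most $\varepsilon$. This family of sets is definable in $\mathbb R_{\exp}$.

For $\rho>0$ and $i=1,\dots,N$, let
$$W_i=\{x:\ x+[0,\rho]e_i\subset W_{i-1}\}.$$
By Fact C.3, an axis-parallel line meets $W_{i-1}$ in a number of components that is bounded independently of the line and of $\theta,\varepsilon,\rho$. Each step thus removes volume $O(\rho)$, uniformly. For some fixed $\rho>0$, all the sets $W_N(\theta_k,\varepsilon_k)$ are nonempty.

So every $W_0(\theta_k,\varepsilon_k)$ contains a cube of side $\rho$, and hence a cell of a fixed grid of mesh $\rho/2$. Only finitely many cells lie in $U$, so one cell $U'$ occurs infinitely often. The following first-order sentence is therefore true in $\mathbb R_{\exp}$:
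$$\forall\varepsilon>0\ \ \exists\theta\ \ \forall x\in U':\quad x\in W_0(\theta,\varepsilon).$$

**A run with infinitesimal error.** By Fact C.4 the sentence holds in $\mathbb T$. Take $\varepsilon$ infinitesimal and a corresponding $\theta$ over $\mathbb T$. Enlarge $\Sigma$ by the sets $\Sigma(\sigma^j\theta_i)$ of Lemma C.5, for every coordinate $\theta_i$ and every $j\ge0$ with $\sigma^j\theta_i\in\mathbb E$. The enlarged set is countable, so there is a frame with $x\in U'$ and $\Sigma\subset\mathbb F$.

Run the program on the real point $x$ over $\mathbb T$. Its output $f$ differs from $F(x)$ by an infinitesimal.

We rewrite this one run as follows. Drop the comparisons. Replace a product or quotient whose value is zero by the constant $0$. Write every other product or quotient as $\pm\exp(\log|L|\pm\log|L'|)$, with the signs that occur in the run.

We obtain elements $y_1,\dots,y_m$ with $m\le3S$. Put $Y_k=e^{y_k}$. Each $k$ satisfies either $y_k=L_k$ or $Y_k=L_k$, where $L_k$ is affine in the earlier $y_j$ and $Y_j$ with coefficients in $\mathbb Z[\theta,x]$. The output $f$ is affine in the same sense. This is a system as in Lemma C.6. Its matrix $J$ is lower triangular with diagonal entries $1$ or $Y_k$, so it is invertible.

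Apply a large power of $\sigma$ to the whole system. All its elements now lie in $\mathbb E$. The reals are unchanged, and $f-F(x)$ is still infinitesimal.

**The rank bound.** Extend the given twisted derivations by Lemma C.5. They kill $x$, and they kill the new $\theta$ by statement 3. By statement 2, each $\delta Y_k/Y_k-\delta y_k$ lies in $\mathbb F$, so all of them kill it. Lemma C.6 shows that $(\delta''\delta'\delta f)$ has rank at most $9S$ over $\mathbb E$. By statement 1, it differs infinitesimally from the real tensor $T=(\delta''\delta'\delta F(x))$.

For each real $\varepsilon'>0$, the field $\mathbb T$ thus satisfies the sentence "some tensor of rank at most $9S$ is entrywise within $\varepsilon'$ of $T$". By Fact C.4, so does $\mathbb R$. Hence $\underline R(T)\le9S$. □

### C.2. Proof of Theorem 3.1

*Proof.* Let $S=\kappa_\gamma(\mathcal P(i_0,j_0);U)$ and $n=\lfloor K/24\rfloor\ge3$. Choose disjoint sets $I,I'\subset[K]\setminus\{i_0,j_0\}$, each of size $n$. Put
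$$g_{km}=s(G_{km}-G_{i_0j_0}),\qquad \Phi=\frac1{\mathcal P(i_0,j_0)}=\sum_{k,m}e^{g_{km}} .$$
Since $\mathcal P(i_0,j_0)$ is bounded away from zero on $U$, we have $\kappa_\gamma(\Phi;U)\le S+1$. Apply Theorem 3.3(2) to $\Phi$, with $\Sigma$ consisting of $\beta,\eta,s$ and the entries of $D$. From now on all quantities are evaluated at the resulting point $x=(z,w)$.

The coordinates of $x$ are algebraically independent over $\mathbb F$. This has three consequences:

- Every $\zeta_{km}$ is nonzero.
- The $v_l$ are not all equal. They sum to zero, and they are not all zero because $D\ne0$.
- The numbers $1$ and $z_kw_l$ form a basis of their $\mathbb F$-span, which we call $V_0$.

**Step 1: second derivatives of the gains.** Extend the coordinate functional of $z_kw_l$ on $V_0$ to an $\mathbb F$-linear map $\mathbb R\to\mathbb F$. Let $\delta_{kl}$ be a twisted derivation with this twist. Put
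$$u_{km}=(w_l\zeta_{km})_l\in V_0^K,\qquad r(u)=\frac{\sum_lv_le^{u_l}}{\sum_le^{u_l}},\qquad r_{km}=r(u_{km}),$$
so that $G_{km}=\eta\zeta_{km}(v_k-r_{km})$. Consider rational expressions in the exponentials of the entries of $u_{km}$, with coefficients in $\mathbb F(x)$. By (2), $\delta_{il}$ acts on them as
$$\big(\beta\,\mathbb 1[k=i]+(1-\beta)\,\mathbb 1[m=i]\big)\,\frac{\partial}{\partial u_l}.\tag{6}$$

For $y\in\mathbb R$, let $H(y)$ be the matrix with entries $\delta_{jl'}\delta_{il}\,y$. Its rows are indexed by $(i,l)\in I\times[K]$ and its columns by $(j,l')\in I'\times[K]$. It consists of $K\times K$ blocks indexed by $(i,j)\in I\times I'$. The map $H$ is $\mathbb F$-linear and vanishes on $V_0$.

By (6), $H(G_{km})=0$ unless one of $k,m$ lies in $I$ and the other in $I'$. In particular $H(G_{i_0j_0})=0$, so $H(g_{km})=sH(G_{km})$. For $(i,j)\in I\times I'$, both $H(g_{ij})$ and $H(g_{ji})$ are supported on block $(i,j)$, and every other $H(g_{km})$ vanishes on that block.

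Fix such a pair, and write $p=p_{ij}$ and $h_l=p_l(v_l-r_{ij})$. Then $\partial r/\partial u_l=h_l$ at $u_{ij}$. Differentiating again shows that block $(i,j)$ of $H(g_{ij})$ is
$$-s\eta\beta(1-\beta)\,\zeta_{ij}\,\big(\operatorname{diag}(h)-ph^\top-hp^\top\big).\tag{7}$$

We claim that
$$r_{ij}\ne v_l\quad\text{for every }l.\tag{8}$$
Otherwise $r_{ij}\in\mathbb F[x]$, so $0=\delta_{il'}r_{ij}=\beta h_{l'}$ for all $l'$. All the $v_{l'}$ would then be equal, which is false. By (8), $\operatorname{diag}(h)$ has rank $K>2$, and so $H(g_{ij})\ne0$.

**Step 2: isolating a pair in the normalizer.** Let $V$ be the $\mathbb F$-span of $V_0$ and all the $g_{km}$. Choose finitely many $\mathbb F$-linear maps $c_\nu:\mathbb R\to\mathbb F$ that vanish on $V_0$ and induce a basis of the dual of $V/V_0$. Let $\delta_\nu$ be a twisted derivation with twist $c_\nu$.

This derivation kills $x$ and the exponential of every element of $V_0$. It therefore kills every $g_{km}$, and (2) gives
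$$\delta_\nu\Phi=\sum_{k,m}c_\nu(g_{km})\,e^{g_{km}} .$$
Let $T$ be the tensor whose slices are the matrices $H(\delta_\nu\Phi)$. By Theorem 3.3(2),
$$\underline R(T)\le9(S+1).$$

Every $\mathbb F$-linear map $\varphi:V\to\mathbb R$ that vanishes on $V_0$ is a real linear combination of the $c_\nu|_V$. For each such $\varphi$, the real span of the slices of $T$ therefore contains
$$\sum_{k,m}\varphi(g_{km})\,H(e^{g_{km}}).\tag{9}$$
Also, by (2), any two twisted derivations satisfy
$$\delta'\delta e^g=e^g\Big(\delta'\delta g+\big(\delta g+c_\delta(g)\big)\big(\delta'g+c_{\delta'}(g)\big)\Big).$$
So $H(e^g)-e^gH(g)$ has rank at most one.

Fix $(i,j)\in I\times I'$. Choose a real linear functional $\ell$ on matrices that reads only block $(i,j)$ and satisfies $\ell(H(g_{ij}))=1$. There are two cases:

- If $H(g_{ji})=qH(g_{ij})$ for some real $q$, then $\ell(H(g_{ji}))=q$.
- Otherwise we can also arrange that $\ell(H(g_{ji}))=0$, and we put $q=0$.

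Take $\varphi=\ell\circ H$. In both cases, (9) equals
$$\big(e^{g_{ij}}+q^2e^{g_{ji}}\big)\,H(g_{ij})$$
plus a matrix of rank at most two. The scalar factor is positive.

Let $\Delta_{ij}$ be the matrix supported on block $(i,j)$ and equal there to $\operatorname{diag}_l\big(A_{il}B_{jl}(v_l-r_{ij})\big)$, with $A$ and $B$ as in Appendix B. This block is a positive multiple of $\operatorname{diag}(h)$. By (7), the span of the slices of $T$ contains a matrix that differs from $\Delta_{ij}$ by rank at most four. The tensor $\Delta$ with the $n^2$ slices $\Delta_{ij}$ thus satisfies
$$\underline R(\Delta)\le9(S+1)+4n^2.\tag{10}$$

**Step 3: extracting a matrix product.** Absorb the positive factors $A_{il}$ and $B_{jl}$ into the variables. Then $\Delta$ is the bilinear map
$$(a,b)\longmapsto\Big(\sum_la_{il}\,b_{jl}\,(v_l-r_{ij})\Big)_{i\in I,\,j\in I'} .$$
Take a maximal family of disjoint pairs $\{l,l'\}\subset[K]$ with $v_l\ne v_{l'}$. Let $X$ and $Y$ be $n\times8n$ matrices of variables.

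Suppose that the family has at least $8n$ pairs. For $k\le8n$, on the $k$-th pair set
$$a_{il}=a_{il'}=X_{ik},\qquad b_{jl}=-b_{jl'}=\frac{Y_{jk}}{v_l-v_{l'}},$$
and set all other variables to zero. The terms with $r_{ij}$ cancel, and the output is $XY^\top$.

Otherwise more than $K-16n\ge8n$ indices are unpaired. By maximality they share one value $v_*$. Keep $8n$ of them and set all other variables to zero. The output is $(v_*-r_{ij})(XY^\top)_{ij}$, and the factors $v_*-r_{ij}$ are nonzero by (8).

In both cases $R:=\underline R(\langle n,8n,n\rangle)$ is at most $\underline R(\Delta)$. Since $R\ge8n^2\ge72$, inequality (10) gives
$$S\ge\frac R{18}-1\ge\frac R{24}.$$
Finally, $K\le24n+23\le32n$. A $K\times K$ product is therefore a sum of at most $32\cdot4\cdot32=4096$ block products of shape $\langle n,8n,n\rangle$, so $\underline R(K)\le4096R$. We conclude that
$$S\ge\frac{\underline R(K)}{98304}\ge10^{-5}\,\underline R(K).\qquad\square$$
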